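# A Short Proof of the Structure Theorem for 1-Randomised Policies in the Hamiltonian Cycle Problem

Claude

*Autonomous unpublished manuscript*

We revisit Feinberg's embedding of the Hamiltonian cycle problem on $N$ nodes in a Markov decision process with discount factor $\beta\in(0,1)$. Each node other than the home node has initial probability $\mu$. For small $\mu$, Ejov, Filar, Haythorpe, and Nguyen showed that a 1-randomised extreme point of the resulting polytope mixes a short-cycle policy with a noose-cycle policy, in a uniquely determined proportion. We give a short, self-contained proof for all $0\le\mu<\beta^N/N$. Cramer's rule reduces the theorem to one linear equation in the mixing probability. The signs of its coefficients identify the two policies, and its solution gives the probability.

*Key words:* Markov decision processes; Hamiltonian cycles; occupation measures; extreme points

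*MSC subject classification:* Primary: 90C40; secondary: 05C45

## 1. Preliminaries.

This note concerns the approach to the Hamiltonian cycle problem (HCP) through Markov decision processes (MDPs) that began with Filar and Krass [9]. In the discounted version, due to Feinberg [7], Hamiltonian cycles appear as extreme points of a polytope of occupation measures. The polytope also has unwanted extreme points, whose policies randomise between two arcs at one node. Their structure was determined by Ejov et al. [3, Theorem 3.1]. That theorem underlies the classification of extreme points in Eshragh and Filar [5] and of feasible bases in Eshragh et al. [6]. The wider subject is treated in Borkar et al. [2].

The proof in [3] orders the values of deterministic policies using Feinberg's result and a limiting argument. It then applies a splitting lemma for transient MDPs (Altman [1, Lemma 8.2]), which introduces an auxiliary weight. A formula from the derivation of that lemma converts the weight into the mixing probability, through return probabilities computed in two cases. This last step is carried out for $\mu=0$, and the case $\mu>0$ is referred to the thesis of Nguyen [11].

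Our proof consists of a count of visits to the home node and one linear equation. It needs no result from MDP theory, no auxiliary weight, no return probabilities, and no limiting argument. It treats $\mu=0$ and $\mu>0$ together, gives an explicit range for $\mu$, and verifies that the point obtained is extreme. This comparison is with the proof in [3]; we have not had access to the texts of [2] and [11].

Several ideas come from earlier work. The ordering in Proposition 3.1, apart from the explicit range, is inequality (13) of [3], and the value of a Hamiltonian policy goes back to [7]. Two observations also come from [3]: Hamiltonian policies cannot differ at just one node, and a noose cannot close on the part of the short cycle beyond the splitting node. Cramer's rule was applied to occupation measures by Müller and Montúfar [10, Theorem 4 and Proposition 6], whose interpolation formula for policies differing at one state is the closest antecedent of our Equation (10). A general theory of splitting is given in Feinberg and Rothblum [8], and determinants serve as objective functions for the HCP in Ejov et al. [4]. None of these results is assumed below.

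## 2. The discounted MDP formulation.

Let $G$ be a loopless directed graph on $\mathcal S=\{1,\dots,N\}$, with arc set $\mathcal A$ and at least one arc leaving every node. Node 1 is the *home node*. Fix $\beta\in(0,1)$ and $\mu\in[0,1/N)$, and take the initial distribution

$$\nu=(1-(N-1)\mu,\mu,\dots,\mu)=(1-N\mu)e_1+\mu(1,\dots,1).$$

A (stationary) *policy* $f$ assigns to each node $u$ a probability distribution $(f_{ua})$ on the arcs $(u,a)$ leaving it. These numbers, with zeros elsewhere, form a stochastic matrix $\mathbf P(f)$. The *occupation measure* $x(f)\in\mathbb R^{\mathcal A}$ has entries $x_{ua}(f):=x_u(f)f_{ua}$, where

$$(x_1(f),\dots,x_N(f)):=\nu(\mathbf I-\beta\mathbf P(f))^{-1}=\sum_{t\ge0}\beta^t\nu\mathbf P(f)^t. \tag{1}$$

For any $x\in\mathbb R^{\mathcal A}$, write $x_u:=\sum_a x_{ua}$. The polytope $\overline{\mathcal X}_\beta$ consists of all $x\ge0$ such that

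$$x_u-\beta\sum_{w:\,(w,u)\in\mathcal A}x_{wu}=\nu_u,\qquad u\in\mathcal S, \tag{2}$$

$$x_1=H:=\frac{1-N\mu}{1-\beta^N}+\frac{\mu}{1-\beta}. \tag{3}$$

These are constraints (8)–(10) of [3], with the constant $H$ written as a sum of two fractions. (The value $\beta=0$ is formally allowed in [3]. The polytope is then a product of simplices, none of whose extreme points randomises, so we omit it.)

We say that $x$ *induces* $f$ if $x_{ua}=x_uf_{ua}$ on every arc. For such an $x$, the system (2) reads $(x_1,\dots,x_N)(\mathbf I-\beta\mathbf P(f))=\nu$. Hence

$$x(f)\text{ is the unique solution of (2) that induces }f. \tag{4}$$

When $\mu>0$, a point of $\overline{\mathcal X}_\beta$ induces exactly one policy, denoted by $M^{-1}(x)$ in [3]. When $\mu=0$, the policy is arbitrary at nodes with $x_u=0$, and our results hold for every choice.

A *deterministic* policy uses one arc $(u,f(u))$ at each node, so we regard it as a map $f:\mathcal S\to\mathcal S$. There are three kinds. It is *Hamiltonian* if node 1 lies on a cycle of $f$ of length $N$, and a *short-cycle* policy if node 1 lies on a cycle of length $k<N$. If node 1 lies on no cycle, $f$ is a *noose-cycle* policy. In that case the walk $1,f(1),f^2(1),\dots$ first repeats itself at a node $j\ne1$, and the cycle through $j$ is the *noose cycle*.

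Suppose that two deterministic policies $f_1$ and $f_2$ differ at exactly one node $i$, the *splitting node*. For $\alpha\in[0,1]$, put

$$f_\alpha:=\alpha f_1+(1-\alpha)f_2.$$

The *1-randomised* policies are those of this form with $0<\alpha<1$.

## 3. Structure of 1-randomised extreme points.

We first locate the three kinds of deterministic policies relative to the hyperplane (3).

**PROPOSITION 3.1.** *Let $0\le\mu<\beta^N/N$, and let $f$ be deterministic. Then $x_1(f)-H$ is positive if $f$ is a short-cycle policy, zero if $f$ is Hamiltonian, and negative if $f$ is a noose-cycle policy.*

PROOF. By (1),

$$x_1(f)=\sum_{u\in\mathcal S}\nu_u\sum_{t\ge0:\ f^t(u)=1}\beta^t. \tag{5}$$

If node 1 lies on no cycle, then no walk visits it twice, so each inner sum is at most 1. As $N\mu<\beta^N$, we have $x_1(f)\le1<H$.

If node 1 lies on a cycle of length $k$, let $n_t$ be the number of nodes $u$ with $f^t(u)=1$. Then (5) becomes

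$$x_1(f)=\frac{1-N\mu}{1-\beta^k}+\mu\sum_{t\ge0}n_t\beta^t.$$

Going $t$ steps backwards along the cycle shows that $n_t\ge1$, so $x_1(f)>H$ when $k<N$. When $k=N$, the map $f$ is a permutation, every $n_t$ equals 1, and $x_1(f)=H$. □

We can now prove the structure theorem. The two values in (7) are formulas (20) and (23) of [3].

**THEOREM 3.1** (Ejov et al. [3], with explicit $\mu_0$). *Let $\beta\in(0,1)$ and $0\le\mu<\mu_0:=\beta^N/N$. Let $f_1$ and $f_2$ be deterministic policies that differ at exactly one node $i$.*

(i) *If a point of $\overline{\mathcal X}_\beta$, in particular an extreme point, induces $f_\alpha$ for some $\alpha\in(0,1)$, then one of $f_1,f_2$ is a short-cycle policy and the other is a noose-cycle policy.*

(ii) *Let $f_1$ be a short-cycle policy whose cycle through node 1 has length $k$. Let $f_2$ be a noose-cycle policy with first repeated node $j$ and a noose cycle of length $m$. Put $\rho:=\beta^m$ if $j$ is on the $k$-cycle, and $\rho:=0$ otherwise. Then $x(f_\alpha)$ is an extreme point of $\overline{\mathcal X}_\beta$ for exactly one $\alpha$. This value lies in $(0,1)$ and satisfies*

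$$\frac{\alpha}{1-\alpha}=\frac{1-\rho}{1-\beta^k}\cdot\frac{H-x_1(f_2)}{x_1(f_1)-H}. \tag{6}$$

*In particular, when $\mu=0$,*

$$\alpha=\begin{cases}\dfrac{\beta^N}{\beta^k}, & \text{if } j \text{ is not on the } k\text{-cycle},\\[2ex] \dfrac{\beta^N-\beta^{N+m}}{\beta^k-\beta^{N+m}}, & \text{if } j \text{ is on the } k\text{-cycle}.\end{cases} \tag{7}$$

PROOF. Put $D(f):=\det(\mathbf I-\beta\mathbf P(f))$, which is nonzero for every policy. For deterministic $f$ we have the classical formula

$$D(f)=\prod_{\text{cycles }C\text{ of }f}(1-\beta^{|C|})>0. \tag{8}$$

Indeed, a node with no incoming arc has a unit column and can be deleted without changing the determinant. Repeated deletion leaves disjoint cycles, and the block of a cycle $C$ has determinant $1-\beta^{|C|}$.

By (1) and Cramer's rule, $D(f)x_1(f)$ is the determinant of $\mathbf I-\beta\mathbf P(f)$ with its first row replaced by $\nu$. Only row $i$ of $\mathbf P(f_\alpha)$ depends on $\alpha$, and a determinant is linear in each row. Therefore

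$$\Phi(f):=D(f)\,(x_1(f)-H) \tag{9}$$

is an affine function of $\alpha$ when $f=f_\alpha$. Since $x(f_\alpha)$ is nonnegative and satisfies (2), we obtain

$$x(f_\alpha)\in\overline{\mathcal X}_\beta\quad\Longleftrightarrow\quad\alpha\,\Phi(f_1)+(1-\alpha)\,\Phi(f_2)=0. \tag{10}$$

By (8) and Proposition 3.1, $\Phi$ is positive, zero, and negative on short-cycle, Hamiltonian, and noose-cycle policies, respectively.

*Part* (i). By (4), the given point is $x(f_\alpha)$. By (10), the numbers $\Phi(f_1)$ and $\Phi(f_2)$ either both vanish or have opposite signs. They cannot both vanish, because two permutations cannot differ at exactly one node. This proves (i).

*Part* (ii). Here $\Phi(f_1)>0>\Phi(f_2)$. So the equation in (10) has exactly one solution $\alpha$, which lies in $(0,1)$ and satisfies

$$\frac{\alpha}{1-\alpha}=-\frac{\Phi(f_2)}{\Phi(f_1)}. \tag{11}$$

Suppose that $x(f_\alpha)$ is the midpoint of $y,z\in\overline{\mathcal X}_\beta$. By nonnegativity, $y$ vanishes outside the arcs of $f_1$ and $f_2$, so it induces $f_\gamma$ for some $\gamma\in[0,1]$. Then $y=x(f_\gamma)$ by (4), and $\gamma=\alpha$ by (10). Thus $y=z=x(f_\alpha)$, and this point is extreme.

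It remains to evaluate (11). Node $i$ is on the $k$-cycle, since otherwise $f_2$ would contain that cycle. The walk of $f_2$ from node 1 follows the $k$-cycle as far as $i$. It never meets the remaining nodes of that cycle, since they would lead it back to node 1. Hence $j$ is on the $k$-cycle exactly when the walk reaches $j$ no later than $i$, that is, exactly when the noose cycle contains $i$. No other cycle of $f_2$ can contain $i$, because the walk passes through $i$. The cycles avoiding $i$ are the same for $f_1$ and $f_2$, so (8) gives

$$\frac{D(f_2)}{D(f_1)}=\frac{1-\rho}{1-\beta^k}.$$

This turns (11) into (6).

Finally, let $\mu=0$. Then $H=1/(1-\beta^N)$, and (5) gives $x_1(f_1)=1/(1-\beta^k)$ and $x_1(f_2)=1$. Thus (6) reads

$$\frac{\alpha}{1-\alpha}=\frac{(1-\rho)\beta^N}{\beta^k-\beta^N},\qquad\text{that is,}\qquad\alpha=\frac{(1-\rho)\beta^N}{\beta^k-\rho\beta^N},$$

which is (7). □

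## 4. The range of $\mu$ and an example.

We chose the threshold $\beta^N/N$ to keep the proof short. The same argument gives the exact range of $\mu$ that is valid for all graphs of a given order.

**PROPOSITION 4.1.** *Let $N\ge3$, $\beta\in(0,1)$, and $\mu\in[0,1/N)$. Conclusions* (i) *and* (ii) *of Theorem 3.1 both hold for every loopless graph on $N$ nodes if and only if*

$$\nu_1+(N-3)\mu\beta<H. \tag{12}$$

*In particular, they hold for every $\mu\in[0,1/N)$ when $(N-3)(1-\beta)\le1$.*

PROOF. Beyond $\mu<1/N$, the bound on $\mu$ was used only to show that $x_1(f)<H$ for noose-cycle policies. A noose cycle has at least two nodes, and none of them leads to node 1. In (5), node 1 contributes $\nu_1$ and every other node contributes at most $\mu\beta$. Hence $x_1(f)\le\nu_1+(N-3)\mu\beta$, so (12) is sufficient.

On the complete graph, this bound is attained by the policy $f_2$ that follows $1\to2\to3\to2$ and sends all other nodes to node 1. Replacing the arc $(2,3)$ by $(2,1)$ gives a short-cycle policy $f_1$. If (12) fails, then $\Phi(f_1)>0$ and $\Phi(f_2)\ge0$. The equation in (10) then has no solution in $(0,1)$, so (ii) fails.

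The last assertion follows from $H>1-N\mu+\mu/(1-\beta)=\nu_1+\mu\beta/(1-\beta)$. □

**EXAMPLE 4.1.** In the six-node envelope graph of [3], let $f_1$ consist of the cycle $1\to2\to3\to4\to1$ and the path $5\to6\to2$. Let $f_2$ use the arc $(4,5)$ in place of $(4,1)$. Then $i=4$, $k=4$, $j=2$, and $m=5$. By (5), $x_1(f_1)=H(1-\beta^6)/(1-\beta^4)$ and $x_1(f_2)=1-5\mu$, so (6) gives

$$\frac{\alpha}{1-\alpha}=\frac{1-\beta^5}{\beta^4-\beta^6}\left(1-\frac{1-5\mu}{H}\right).$$

For the parameters $\beta=0.99$ and $\mu=1/36$ of [3, Example 5.1], we find $\alpha\approx0.7088$. For the same $\beta$ and $\mu=0$, we find $\alpha\approx0.7071$, in agreement with (7).
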